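# State Evolution to All Orders for Inference with Deep Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-layer vector approximate message passing (ML-VAMP) estimates the hidden signals of a deep network from its output. For rotationally invariant weights and Lipschitz estimators, Pandit et al. described the limit of its error, as the width $N$ grows, by a recursion called state evolution (SE). Later work on related algorithms has bounded the deviation from SE. This paper determines that deviation. We prove that it is asymptotically Gaussian at scale $N^{-1/2}$, with a variance given by an explicit backward recursion, and that each of its moments has an expansion to all orders in $1/N$. In particular, SE predicts the mean error to within $O(1/N)$. Under a rank condition, the activations, estimators and loss may be arbitrary measurable functions of polynomial growth. For a fixed model, the rank condition can be dropped when the parameters of the algorithm are preset or the estimators are smooth. The latter case includes posterior-mean estimation in ReLU networks.

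## I. Introduction

### A. Inference in Multi-Layer Networks

A deep generative prior followed by a measurement process can be written as a network with an even number $L$ of layers:

$$
\mathbf z^0_\ell=\mathbf W_\ell\mathbf z^0_{\ell-1}+\mathbf b_\ell+\boldsymbol\xi_\ell\quad(\ell\text{ odd}),\qquad
\mathbf z^0_\ell=\phi_\ell(\mathbf z^0_{\ell-1},\boldsymbol\xi_\ell)\quad(\ell\text{ even}).\tag{1}
$$

Here $\mathbf z^0_\ell\in\mathbb R^{N_\ell}$, the $\boldsymbol\xi_\ell$ are noise vectors, and the activations $\phi_\ell$ act entrywise. The network is known, and the task is to recover $\mathbf z^0_0,\dots,\mathbf z^0_{L-1}$ from $\mathbf z^0_L$. Inpainting and compressed sensing with a generative prior are examples.

### B. State Evolution and Finite Width

Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1] proposed ML-VAMP for this task. Their main result [1, Thm. 3] assumes that the weights have Haar singular vectors, and that the activations, the estimators and the derivatives of the estimators are Lipschitz. It states that an empirical loss at a fixed iteration converges almost surely to a number computed by SE.

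This is a law of large numbers, and it leaves three questions open. How is the loss distributed around the prediction? How far is its mean from the prediction? Is continuity needed at all? These questions arise already in the experiments of [1]. The synthetic network there has an input of dimension 20, and the maximum a posteriori (MAP) estimator of a ReLU layer is discontinuous.

### C. Main Contributions

Theorem 1 answers all three questions.

- **Gaussian fluctuations.** The loss satisfies a central limit theorem at scale $N^{-1/2}$. Its variance is computed by one backward pass through SE.
- **Expansion to all orders.** Every moment of the loss has an asymptotic expansion in integer powers of $1/N$, whose leading term is given by SE.
- **No continuity.** Under a rank condition, both statements hold for measurable activations, estimators and losses. The constants are uniform over the spectra of the weights.
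- **Rank-deficient cases.** For a fixed model, no rank condition is needed if the parameters are preset or the estimators are smooth. For the general recursions that we analyze, an example shows that the conclusions can fail when none of the three conditions holds.

### D. Prior Work

Proofs of SE by conditioning go back to Bolthausen [2] and Bayati and Montanari [3]. They were extended to Haar matrices in [4]–[6], and to further multi-layer algorithms in [7]. Universality over the matrix ensemble is studied in [8], [9]. These results identify the first-order limit.

The closest finite-sample result is that of Cademartori and Rush [11], who extend [10] to prove exponential concentration for VAMP and generalized VAMP with Lipschitz estimators. For Gaussian matrices, Li and Wei [12] give non-asymptotic decompositions of the iterates, and Reeves [13] gives a dimension-free coupling to a comparison process. These works bound the deviation from SE but do not identify its law. They allow the number of iterations to grow, which we do not.

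For Gaussian matrices, Yang [14] proves a law of large numbers with measurable nonlinearities. Lemma 3 below adapts his rank stability argument. Discontinuous denoisers for AMP are also studied in [15].

Second-order results exist in neighboring problems. Our variance recursion plays the role of covariance evolution in iterative decoding [16]. Hanin [17] obtains expansions to all orders for the forward pass of a Gaussian network, and our induction over polynomials in empirical averages follows his idea. A forward pass uses fresh weights at each layer, whereas ML-VAMP repeatedly applies each matrix and its transpose to vectors that depend on it. Fluctuations under such reuse are computed by physics methods in [18], and polynomial iterations on Wigner matrices are analyzed through diagrams in [19]. To our knowledge, neither a central limit theorem nor a $1/N$ expansion was known for the loss of VAMP, even with one layer.

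## II. Multi-Layer Vector Approximate Message Passing

### A. Problem Formulation

Write $\mathbf W_\ell=\mathbf V_\ell\operatorname{Diag}(\mathbf s_\ell)\mathbf V_{\ell-1}$ with orthogonal $\mathbf V_0,\dots,\mathbf V_{L-1}$. As in [1], put $\mathbf q_\ell=\mathbf z_\ell$ for even $\ell$, $\mathbf q_\ell=\mathbf V_\ell^{\mathsf T}\mathbf z_\ell$ for odd $\ell$, and $\mathbf p_\ell=\mathbf V_\ell\mathbf q_\ell$. With zero padding, (1) becomes

$$
\mathbf q^0_\ell=\mathbf s_\ell\odot\mathbf p^0_{\ell-1}+\bar{\mathbf b}_\ell+\bar{\boldsymbol\xi}_\ell\quad(\ell\text{ odd}),\qquad
\mathbf q^0_\ell=\phi_\ell(\mathbf p^0_{\ell-1},\boldsymbol\xi_\ell)\quad(\ell\text{ even}),\tag{2}
$$

where $\bar{\mathbf b}_\ell=\mathbf V_\ell^{\mathsf T}\mathbf b_\ell$ and $\bar{\boldsymbol\xi}_\ell=\mathbf V_\ell^{\mathsf T}\boldsymbol\xi_\ell$. Every layer now acts entrywise.

### B. The ML-VAMP Algorithm

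Layer $\ell$ holds one message about $\mathbf p_{\ell-1}$ and one about $\mathbf q_\ell$, each with a scalar precision. The end layers hold a single message. Suppose a layer is about to send on one side. Let $(\mathbf r,\gamma)$ be the message and precision last received on that side, and $(\tilde{\mathbf r},\tilde\gamma)$ those from the other side. The layer computes

$$
\begin{aligned}
\hat{\mathbf z}&=g(\mathbf r,\tilde{\mathbf r},\gamma,\tilde\gamma),&
\alpha&=\text{average entry of }g'(\mathbf r,\tilde{\mathbf r},\gamma,\tilde\gamma),\\
\mathbf r_{\rm out}&=\frac{\hat{\mathbf z}-\alpha\mathbf r}{1-\alpha},&
\gamma_{\rm out}&=\gamma\,\frac{1-\alpha}{\alpha}.
\end{aligned}\tag{3}
$$

It sends $\mathbf V_\ell\mathbf r_{\rm out}$ in a forward pass and $\mathbf V_{\ell-1}^{\mathsf T}\mathbf r_{\rm out}$ in a backward pass. An iteration consists of one pass of each kind. A message known to vanish, such as the forward message of a centered Gaussian prior, is set to zero without a multiplication.

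The functions $g,g'$ act entrywise. They may depend on the layer, the direction, the iteration and the known data of the layer. In [1], $g'=\partial g/\partial r$, but we do not need this relation. The minimum mean-squared error (MMSE) and MAP estimators are the mean and the mode of the layer's transition law, reweighted by Gaussian factors with the given messages and precisions.

## III. Analysis Beyond the Large-System Limit

### A. Model

*System model.* The $\mathbf V_\ell$ are independent and Haar distributed. Let $N=\max_\ell N_\ell$, and assume $N_\ell\ge\kappa N$ for a constant $\kappa>0$. The depth and the number of iterations are fixed. We pad all vectors to length $N$, call their $n$th entries *row $n$*, and write $\langle\cdot\rangle$ for the average over rows.

*Distribution of the components.* The data are the input, the initial messages, and the singular values, biases and noises in (2). Their row $n$ consists of a deterministic part $d_n$, which includes the indicators $1\{n\le N_\ell\}$, and a random part $w_n$. The $w_n$ are i.i.d., independent of the matrices, and have all moments. The empirical law $\mu$ of the $d_n$ has each moment bounded uniformly in $N$. Other data independent of the $\mathbf V_\ell$, such as the singular values of a Gaussian matrix, can be handled by conditioning.

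*Estimators and loss.* We study

$$
F_N=\frac1{N_\ell}\sum_{n\le N_\ell}\psi(z^0_n,\hat z_n).\tag{4}
$$

Here $z^0_n$ and $\hat z_n$ list the entries in row $n$ of any signals and estimates, in the coordinates in which they are computed. For the squared error, the choice of coordinates is immaterial.

The functions $\phi_\ell,g,g',\psi$ are Borel and polynomially bounded. We call a function *smooth* in some of its arguments if it is $C^\infty$ in them and each such derivative is polynomially bounded. All bounds are uniform for precisions in compact subsets of $(0,\infty)$.

*Parameters.* Each $\alpha$ and $\gamma$ is either preset or computed by (3). Preset values, including the initial precisions, lie in fixed compact subsets of $(0,1)$ and $(0,\infty)$, respectively. If precisions are computed, we require $g,g'$ to be smooth in the precisions and $\psi$ to be smooth in the estimates. So that moments exist, each computed $\alpha$ is clipped into a compact subset of $(0,1)$ by a fixed $C^\infty$ map with bounded derivatives.

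By the *model* we mean $\mu$, the law of $w_n$, and the functions and preset values above. The model does not determine $N$, since repeating every $d_n$ equally often leaves $\mu$ unchanged.

*State evolution.* Signal generation followed by ML-VAMP is a sequence of steps $t=1,\dots,T$ of two kinds:

$$
\text{averaging: }\ \theta_t=\langle f_t(\omega_{t-1},\theta)\rangle,\qquad
\text{rotation: }\ \mathbf y_t=\mathbf U_t\,f_t(\omega_{t-1},\theta).\tag{5}
$$

The row $\omega_{t,n}$ lists $d_n$, $w_n$ and the outputs $y_{r,n}$ with $r\le t$. The vector $\theta$ lists the averages computed so far, and $f_t$ acts row by row. The matrix $\mathbf U_t$ is some $\mathbf V_\ell$ or its transpose. It acts on the $\beta_tN$ rows where an indicator $\chi_t(d_n)$ equals one, and $\mathbf y_t$ is zero elsewhere. The loss has the form $F_N=\langle h_T(\omega_T,\theta)\rangle$.

SE constructs random rows $\Omega_t$ and numbers $\bar\theta_t$. It starts from $\Omega_0=(D,W)$, where $D\sim\mu$ and $W\sim w_1$ are independent, and it uses independent standard Gaussians $G_t$. Put $X_t=f_t(\Omega_{t-1},\bar\theta)$. At an averaging step, $\bar\theta_t=\mathbb EX_t$.

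At a rotation step, consider the earlier steps $r$ that use the same Haar matrix and have $\rho_r>0$, with $\rho_r$ defined in (6). For each, take the pair $(f_r,y_r)$ if $\mathbf U_r=\mathbf U_t$, and $(y_r,f_r)$ if $\mathbf U_r=\mathbf U_t^{\mathsf T}$. Stack the first members into a vector function $a_t$ and the second into $b_t$. Thus $\mathbf U_t$ is already known to map each component of $a_t$ to the corresponding component of $b_t$.

Let $A_t,B_t$ be the values of $a_t,b_t$ at $(\Omega_{t-1},\bar\theta)$, and let $\mathbb E_t$ denote expectation given $\chi_t(D)=1$. Define

$$
\begin{gathered}
Q_t=\mathbb E_t[A_tA_t^{\mathsf T}],\qquad c_t=Q_t^{-1}\mathbb E_t[A_tX_t],\qquad
\rho_t^2=\mathbb E_t(X_t-c_t\cdot A_t)^2,\\
Y_t=\chi_t\,(c_t\cdot B_t+\rho_tG_t),\qquad \Omega_t=(\Omega_{t-1},Y_t).
\end{gathered}\tag{6}
$$

By induction, $Q_t=\mathbb E_t[B_tB_t^{\mathsf T}]$ and $\det Q_t=\prod_r\rho_r^2>0$. The SE prediction is $\bar F=\mathbb Eh_T(\Omega_T,\bar\theta)$.

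This form of SE uses no derivatives and keeps terms that are absent from [1, Alg. 2]. One of them is the component of a backward message's error along the true signal, which need not vanish for a mismatched estimator.

*Variance evolution.* Suppose all $\rho_t>0$. We define $h_{T-1},\dots,h_0$ backward, writing $H_t=h_t(\Omega_t,\bar\theta)$. Throughout, $G$ is a standard Gaussian. At an averaging step, put $v_t=0$ and

$$
h_{t-1}=h_t\big|_{\theta_t=\bar\theta_t}+\mathbb E\big[\partial_{\theta_t}h_t(\Omega_t,\bar\theta)\big]\,(f_t-\bar\theta_t).\tag{7}
$$

At a rotation step, put

$$
e_t=\frac{f_t-c_t\cdot a_t}{\rho_t},\qquad
\nu_t=Q_t^{-1}\mathbb E_t[H_tG_tB_t],\qquad
\lambda_t=\tfrac12\mathbb E_t[H_t(G_t^2-1)],\tag{8}
$$

$$
h_{t-1}=\mathbb E_G\,h_t\big(\omega,\chi_t(c_t\cdot b_t+\rho_tG),\theta\big)+\chi_t\big[(\nu_t\cdot a_t)\,e_t+\lambda_t(e_t^2-1)\big],\tag{9}
$$

$$
v_t=\beta_t\big(\mathbb E_t\operatorname{Var}(H_t\mid\Omega_{t-1})-\nu_t^{\mathsf T}Q_t\nu_t-2\lambda_t^2\big).\tag{10}
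$$

Bessel's inequality gives $v_t\ge0$. Finally,

$$
v_0=\mathbb E\operatorname{Var}(H_0\mid D),\qquad \sigma^2=v_0+v_1+\dots+v_T.\tag{11}
$$

The subtractions in (10) occur because a rotation preserves inner products. The components of $H_t$ along $B_tG_t$ and $G_t^2-1$ therefore create no new randomness. Equation (9) carries them to the other side of the matrix.

### B. Fluctuations and Expansion

**Theorem 1.** *In the setting above, assume one of the following.*

- **(R)** *Every rotation step has $\rho_t\ge\kappa$. The model may vary with $N$, subject to uniform growth and moment bounds.*
- **(P)** *The model is fixed, and all $\alpha$ and $\gamma$ are preset.*
- **(S)** *The model is fixed, $g,g'$ are smooth jointly in the messages and precisions, and $\psi$ is smooth in the estimates.*

*Then the following hold.*

*(a) For every $p\ge1$, $\|F_N-\bar F\|_{L^p}\le C_pN^{-1/2}$. In particular, $F_N-\bar F\to0$ almost surely.*

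*(b) There is $\sigma\ge0$, determined by the model, such that for every integer $m\ge1$,*

$$
\mathbb E\big[\big(\sqrt N(F_N-\bar F)\big)^m\big]=\sigma^m\,\mathbb EG^m+O(N^{-1/2}).\tag{12}
$$

*Hence $\sqrt N(F_N-\bar F)/\sigma\Rightarrow\mathcal N(0,1)$ whenever $\sigma$ is bounded away from zero.*

*(c) There are numbers $\zeta_{m,j}$, determined by the model, such that for all integers $m,J\ge1$,*

$$
\mathbb E\big[(F_N-\bar F)^m\big]=\sum_{m/2\le j<J}\frac{\zeta_{m,j}}{N^j}+O(N^{-J}).\tag{13}
$$

*Under (R), $\sigma^2$ is given by (11), and the constants depend on the model only through $\kappa$, $T$ and the growth and moment bounds. Under (P) or (S), $\sigma^2$ is given by (11) for the recursion constructed in Appendix D.*

*Proof.* See Appendix E. ∎

The first two cases of (13) are

$$
\mathbb EF_N=\bar F+\frac{\zeta_{1,1}}N+O(N^{-2}),\qquad \operatorname{Var}F_N=\frac{\sigma^2}N+O(N^{-2}).
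$$

Thus an average over many trials is much closer to SE than a single trial is. The proof constructs every $\zeta_{m,j}$ from finitely many integrals over the SE variables.

The rate in (a) is attained whenever $\sigma>0$. Suppose the last step is a rotation with $\rho_T>0$. Then $v_T/\beta_T$ is at least the squared norm of the Hermite components of $H_T$ of degree three or more in $G_T$. So under (R), $\sigma>0$ unless the loss is a polynomial of degree at most two in the last message.

Condition (R) can be checked from SE. If $A_t$ does not involve the Gaussian $G_r$ of the message just received, then $\rho_t^2$ is at least the mean conditional variance of $X_t$ in $G_r$. Within a pass, positivity of $\rho_t$ therefore requires only that the outgoing message depend on the incoming one. At a turning point, a non-affine dependence suffices. Adding independent $\mathcal N(0,\epsilon^2)$ noise to a message always gives $\rho_t\ge\epsilon$. No rank condition is stated in [1], but its proof inverts Gram matrices of the same kind [1, App. E].

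If the clipping map is the identity on fixed neighborhoods of the SE values, it is inactive with probability $1-O(N^{-J})$ for every $J$. The almost sure and distributional statements then hold without clipping.

The theorem has some limitations. It assumes all moments of the data, where [1] assumes two. Conditions (P) and (S) require a fixed $\mu$, as with rational width ratios and i.i.d. singular values. Estimators whose jumps move with a computed precision are not covered.

### C. MAP and MMSE Estimation

The MAP estimator of a ReLU layer is a weighted projection onto the nonconvex graph of the ReLU. It is discontinuous but has linear growth. With preset precisions, Theorem 1 applies to it under (R) or (P). The same holds for hard and soft thresholding. For MMSE estimation, smoothness is automatic.

**Corollary 1.** *Fix a model with arbitrary polynomially bounded Borel activations. Suppose that the linear layers have Gaussian noise or none, and that the output is $\phi(\mathbf z^0_{L-1})$ plus Gaussian noise of positive variance. Then the squared error of MMSE-ML-VAMP, with all parameters computed by (3), satisfies (a)–(c) at every layer and iteration. No rank condition is needed.*

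*Proof.* See Appendix E. ∎

## IV. Examples

### A. One Iteration in a Linear Model

Consider one square linear layer with Gaussian noise, deterministic singular values and zero initial message. Let the input $\mathbf z$ have i.i.d. entries $Z$ with $\mathbb EZ^2=\tau>0$. The first message returned to the input has the form

$$
\mathbf r=\mathbf z+\mathbf V^{\mathsf T}(\boldsymbol\eta\odot\mathbf V\mathbf z+\boldsymbol\varepsilon\odot\boldsymbol\xi),\qquad\langle\eta\rangle=0.
$$

Here $\boldsymbol\xi$ is standard Gaussian, and $\eta,\varepsilon$ are functions of the singular values. Put $\rho^2=\langle\tau\eta^2+\varepsilon^2\rangle>0$ and $P=(\tau\eta^2+\varepsilon^2)/\rho^2$. For a loss $\psi(z,r)$, let

$$
H=\psi(Z,Z+\rho G),\quad \nu=\frac{\mathbb E[HGZ]}\tau,\quad \lambda=\frac{\mathbb E[H(G^2-1)]}2,\quad \lambda'=\frac{\lambda\tau\langle\eta^2\rangle}{\rho^2}.
$$

Then $\bar F=\mathbb EH$, and two applications of (8)–(10) give

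$$
\begin{aligned}
\sigma^2={}&\mathbb E\operatorname{Var}(H\mid Z)+\operatorname{Var}\Big(\mathbb E[H\mid Z]+\frac{\lambda'Z^2}\tau\Big)-2\lambda'^2\\
&+\frac{\nu^2\tau^2\langle\eta^2\rangle}{\rho^2}+\frac{4\nu\lambda\tau\langle P\eta\rangle}\rho+2\lambda^2\big(\langle P^2\rangle-1\big).
\end{aligned}
$$

For orthogonal weights, $\eta=0$ and $P=1$, so $\sigma^2=\operatorname{Var}H$. In general, the scalar Gaussian channel of SE gives the correct limit but not the correct variance. The variance depends on the spectrum through more than $\rho$.

### B. Sharpness

The following are recursions of the form (5).

Take $\mathbf y=\mathbf V\mathbf 1$ and $F_N=\langle y^4\rangle$. Then $\mathbb EF_N=3N/(N+2)$, so $\zeta_{1,1}=-6$. Equation (10) gives $\sigma^2=96-72=24$. Both the $1/N$ bias and the $N^{-1/2}$ fluctuation are present.

Next take $\theta_1=\langle w\rangle$ with standard Gaussian $w_n$, and let $\mathbf y_2=\mathbf V(\tanh(\theta_1)\mathbf 1)$ and $F_N=\langle|y_2|\rangle$. Here $\rho_2=0$, a parameter is computed, and the loss is not smooth. We have $\bar F=0$, while

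$$
\sqrt NF_N\Rightarrow\sqrt{2/\pi}\,|G|,\qquad \mathbb EF_N\sim\frac2{\pi\sqrt N}.
$$

Both (b) and (c) fail, although every function involved is Lipschitz.

## V. Conclusion

For ML-VAMP, state evolution is the leading term of a complete expansion in the inverse width, and the fluctuations around it are Gaussian with a computable variance. At full rank these facts require no continuity, because each rotation supplies its own smoothing. Extending the expansion to a growing number of iterations remains open.

## Appendix A. General Recursions

Call $h(\omega,\theta)$ *admissible* if it is Borel, $C^\infty$ in $\theta$, and satisfies $\sup_\theta|\partial_\theta^jh|\le C_j(1+|\omega|)^{C_j}$ for every multi-index $j$, including $j=0$.

**Theorem 2.** *Consider any recursion (5) with data as in Section III-A, admissible $f_t$ and $h_T$, and finitely many independent Haar matrices of dimension at least $\kappa N$. The conclusions of Theorem 1 hold for $F_N=\langle h_T\rangle$ under (R), and also under either of the following.*

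- **(P′)** *The model is fixed and there are no averaging steps.*
- **(S′)** *The model is fixed. The functions $f_t,h_T$ are jointly $C^\infty$ in $\theta$ and in the outputs $y_r$ produced after the first averaging step. Each such derivative is polynomially bounded in $\omega$, uniformly in $\theta$.*

Appendices B–D prove this theorem.

For a random variable, $X=O(N^{-a})$ means that $\|X\|_{L^p}\le C_pN^{-a}$ for every $p$. Such bounds multiply by Hölder's inequality and are preserved by conditional expectation. A quantity is *negligible* if it is $O(N^{-J})$ for every $J$.

Rotations preserve Euclidean norms, so $\max_n|\omega_{T,n}|=O(N^C)$ for some $C$. Consequently, events of negligible probability contribute negligibly to all the averages below.

## Appendix B. Averages on a Constrained Sphere

Let $b_1,\dots,b_M\in\mathbb R^q$ satisfy $M^{-1}\sum_nb_nb_n^{\mathsf T}=I$. Let $\mathbf u$ be uniform on

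$$
\Big\{\mathbf u\in\mathbb R^M:\ \sum_nu_nb_n=0,\quad\sum_nu_n^2=M\Big\}.
$$

In this appendix, $\langle\cdot\rangle$ averages over $n\le M$, and $M$ is large relative to the fixed integers involved. The first lemma refines the classical comparison of spherical and Gaussian marginals [20].

**Lemma 1.** *Fix $k$. There are polynomials $\Pi_0=1,\Pi_1,\dots$, depending only on $(k,q)$, with the following properties. Let $n_1,\dots,n_k$ be distinct, and let $F$ be Borel with $|F(x)|\le K(1+|x|)^p$. Then, with $\mathbf G\sim\mathcal N(0,I_k)$,*

$$
\Big|\mathbb EF(u_{n_1},\dots,u_{n_k})-\sum_{j<J}M^{-j}\,\mathbb E\big[F(\mathbf G)\Pi_j(\mathbf G;b_{n_1},\dots,b_{n_k})\big]\Big|
\le\frac{CK}{M^J}\Big(1+\sum_i|b_{n_i}|\Big)^{4J},\tag{14}
$$

*where $C$ depends only on $k,q,p,J$.*

*Each monomial of $\Pi_j(x;\cdot)$ contains at most $2j$ of the variables $x_i$. For a set $I$ of $2j$ indices, the monomials containing every $x_i$ with $i\in I$ sum to*

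$$
\sum_{\substack{\text{perfect matchings}\\ \text{of }I}}\ \prod_{\{i,i'\}}\Big(-S_{ii'}x_ix_{i'}-\tfrac12x_i^2x_{i'}^2\Big),\qquad S_{ii'}=b_{n_i}\cdot b_{n_{i'}}.\tag{15}
$$

*Proof.* The projection onto the constraint subspace has principal submatrix $I-S/M$ at the chosen indices. Hence $(u_{n_i})_{i\le k}$ is distributed as $(I-S/M)^{1/2}$ times the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt M$ in $\mathbb R^{M-q}$. In particular, its moments are bounded uniformly.

If $\|S\|<M$, this vector has a density. On its support, the ratio to the standard Gaussian density is $c_M\exp\Lambda(1/M)$, where

$$
c_M=\Big(\frac2M\Big)^{k/2}\frac{\Gamma((M-q)/2)}{\Gamma((M-q-k)/2)},
$$

$$
\Lambda(\epsilon)=\frac{|x|^2}2-\frac12\log\det(I-\epsilon S)+\frac{\epsilon^{-1}-q-k-2}2\log\big(1-\epsilon\,x^{\mathsf T}(I-\epsilon S)^{-1}x\big).
$$

By Stirling's series, $c_M$ has an expansion in integer powers of $1/M$ with leading term one.

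Put $R=1+|x|+\sum_i|b_{n_i}|$. On the complex disc $|\epsilon|\le1/(4R^4)$, the function $\Lambda$ is analytic and bounded by a constant, and $\Lambda(0)=0$. Its Taylor coefficients $\Lambda_j$ are polynomials in $x$ and $S$. Let $\Pi_j$ be the coefficients of the product of the series for $c_M$ and $\exp\Lambda$. Cauchy's estimates give $|\Pi_j|\le CR^{4j}$ and

$$
\Big|c_Me^{\Lambda(1/M)}-\sum_{j<J}M^{-j}\Pi_j\Big|\le C(R^4/M)^J\qquad\text{when }8R^4\le M.
$$

If this region is nonempty, then $\|S\|<M$ and the region lies inside the support. On its complement, both $1$ and $\sum_{j<J}M^{-j}|\Pi_j|$ are at most $C(R^4/M)^J$. Integrating over the two regions and using the moment bounds proves (14).

To count variables, expand the last logarithm in $\Lambda$. A product $\prod_{i=1}^lx^{\mathsf T}S^{j_i}x$ appears with $\epsilon$ to a power at least $l-1+\sum_ij_i$. Each of its monomials contains at most $\sum_i(j_i+1)$ distinct coordinates of $x$. Thus a monomial of $\Lambda_j$ contains at most $j+1$ of them.

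It follows that a monomial of $\Lambda_{j_1}\cdots\Lambda_{j_l}$ with $\sum_ij_i=j$ contains at most $j+l\le2j$ of them. Equality is possible only in the term $\Lambda_1^j/j!$, with disjoint pairs of variables. The two-variable part of $\Lambda_1$ is that of $-\frac12x^{\mathsf T}Sx-\frac14|x|^4$. This gives (15). ∎

**Lemma 2.** *Let $\varphi_n$ be Borel functions with $\mathbb E\varphi_n(G)=0$ and $|\varphi_n(x)|\le K_n(1+|x|)^p$, where $K_n\ge1+|b_n|$. Put*

$$
v'=\langle\mathbb E\varphi(G)^2\rangle,\qquad
v''=\big|\langle b\,\mathbb E[G\varphi(G)]\rangle\big|^2+\tfrac12\langle\mathbb E[G^2\varphi(G)]\rangle^2 .
$$

*Then $v'\ge v''$, and for each $m\ge1$ there is $C=C(m,q,p)$ such that*

$$
\Big|\mathbb E\Big(M^{-1/2}\sum_n\varphi_n(u_n)\Big)^m-(v'-v'')^{m/2}\,\mathbb EG^m\Big|\le CM^{-1/2}\langle K^C\rangle.
$$

*Proof.* For a uniformly chosen $n$, the components of $b_nG$ together with $(G^2-1)/\sqrt2$ are orthonormal. So $v'\ge v''$ by Bessel's inequality.

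Expand the power, and partition the $m$ factors according to equality of their indices. Consider a partition with $r$ singletons and $l$ larger blocks. Apply Lemma 1 with $k=r+l$ and $J=m$. After summation over the indices, the remainder is at most $CM^{-m/2}\langle K^C\rangle$.

Since each $\varphi_n$ is centered, a monomial of $\Pi_j$ contributes only if it contains the variable of every singleton. This forces $2j\ge r$. Its total contribution is at most $C\langle K^C\rangle$ times

$$
M^{-m/2+r+l-j}=M^{-(m-r-2l)/2}\,M^{-(2j-r)/2}.
$$

This is within the claimed error unless all larger blocks are pairs and $r=2j$. In that case $m$ is even and (15) applies.

We may then drop the requirement that the indices be distinct, at cost $CM^{-1}\langle K^C\rangle$. The sum factorizes. Each block of size two gives a factor $v'$, and each matched pair of singletons gives $-v''$. Summing over partitions and matchings amounts to summing over the perfect matchings of $\{1,\dots,m\}$, with one of these two factors chosen for each pair. The result is $(m-1)!!\,(v'-v'')^{m/2}$. ∎

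## Appendix C. Proof of Theorem 2 under the Rank Condition

### A. Overview and Base Case

Let $\mathcal F_t$ be generated by the $w_n$ and the $\mathbf y_r$ with $r\le t$. By (R), the determinant formula after (6), and induction, all SE moments and all $Q_t^{-1}$ and $c_t$ are bounded by constants.

We first prove the following statement by induction on $t$.

$\mathcal H_t$: *Every admissible $h$ satisfies $\langle h(\omega_t,\theta)\rangle=\mathbb Eh(\Omega_t,\bar\theta)+O(N^{-1/2})$.*

This implies $\langle|\omega_t|^p\rangle=O(1)$ for all $p$, and $\theta_r=\bar\theta_r+O(N^{-1/2})$ for $r\le t$. We then refine the inductive step to obtain (b) and (c).

At $t=0$, the centered average is an average of independent centered variables. Expanding the power gives

$$
\mathbb E\big[\big(\sqrt N(\langle h\rangle-\mathbb Eh)\big)^m\big]=\big(\mathbb E\operatorname{Var}(h\mid D)\big)^{m/2}\,\mathbb EG^m+O(N^{-1/2}),\tag{16}
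$$

because partitions with a singleton contribute zero and only pairings survive at leading order. This proves $\mathcal H_0$.

### B. Inductive Step

Assume $\mathcal H_{t-1}$. At an averaging step, $\theta_t-\bar\theta_t=O(N^{-1/2})$. Replacing $\theta_t$ by $\bar\theta_t$ therefore changes $\langle h\rangle$ by $O(N^{-1/2})$, and $\mathcal H_t$ follows.

Now let $t$ be a rotation step. Write $\langle\cdot\rangle_t$ for the average over its $M=\beta_tN$ rows, and drop the subscript on $a,b,f,e,\chi$. Since $\mathbf U_t$ is orthogonal,

$$
\hat Q:=\langle aa^{\mathsf T}\rangle_t=\langle bb^{\mathsf T}\rangle_t .
$$

The SE second-moment matrix of $(a,f)$ has smallest eigenvalue at least a constant $2\delta>0$. Let $\mathcal G\in\mathcal F_{t-1}$ be the event that its empirical version is within $\delta$ of it in operator norm. By $\mathcal H_{t-1}$ and Markov's inequality, $\mathcal G^c$ has negligible probability.

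On $\mathcal G$, let $\hat c,\hat\rho$ be the empirical versions of $c_t,\rho_t$, and put $\hat\tau=(\hat c,\hat\rho,\hat Q^{-1/2})$. Off $\mathcal G$, let $\hat\tau$ equal its SE value $\bar\tau$. Then $\hat\tau=\bar\tau+O(N^{-1/2})$. Both lie in a fixed compact convex set on which $\rho$ is bounded away from zero.

We use the conditioning property of Haar matrices [4], [5]. Given $\mathcal F_{t-1}$, the Haar matrices are independent, and $\mathbf U_t$ restricts to a uniformly distributed isometry between the orthogonal complements of the column spans of $a$ and $b$. This follows by induction over the steps. Indeed, each input is determined by the past, a uniform isometry or its inverse sends a fixed unit vector to a uniform one, and given that image the isometry is uniform on the remaining complement. Hence on $\mathcal G$,

$$
y_{t,n}=\hat c\cdot b_n+\hat\rho\,u_n\qquad(\chi_n=1),\tag{17}
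$$

where, given $\mathcal F_{t-1}$, the vector $\mathbf u$ has the law of Appendix B with constraint vectors $\hat Q^{-1/2}b_n$.

For admissible $h$ and an integer $p\ge0$, define

$$
h^{[p]}(\omega,\theta,\tau)=\mathbb E\big[G^p\,h(\omega,\chi(c\cdot b+\rho G),\theta)\big].\tag{18}
$$

When $\chi=1$, change variables to $y=c\cdot b+\rho G$. All dependence on $c\cdot b$ and $\rho$ then lies in the Gaussian kernel. So $h^{[p]}$ is $C^\infty$ in $(\theta,\tau)$, with derivatives polynomially bounded in $\omega$, although $h$ is only Borel in $y$. When $\chi=0$, this is immediate.

On $\mathcal G$, put $\varphi_n(x)=h(\omega_n,\hat c\cdot b_n+\hat\rho x,\theta)-h^{[0]}(\omega_n,\theta,\hat\tau)$. Up to a negligible error, (17) gives

$$
\langle h\rangle=\langle h^{[0]}(\hat\tau)\rangle+N^{-1/2}R,\qquad R=1_{\mathcal G}\,N^{-1/2}\sum_{n:\chi_n=1}\varphi_n(u_n).\tag{19}
$$

Apply Lemma 2 conditionally, with $K_n=C(1+|\omega_{t-1,n}|)^C$. The quantity $v'-v''$ is a polynomial in $\hat Q^{-1/2}$ and in averages of products of $\chi$, $b$ and functions of the form (18). We may replace $\hat\tau$ by $\bar\tau$ and then apply $\mathcal H_{t-1}$, at total cost $O(N^{-1/2})$. Therefore

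$$
\mathbb E[R^m\mid\mathcal F_{t-1}]=v(h)^{m/2}\,\mathbb EG^m+O(N^{-1/2}),\tag{20}
$$

where $v(h)$ is (10) with $h$ in place of $h_t$.

In particular, $R=O(1)$. Also $\langle h^{[0]}(\hat\tau)\rangle=\langle h^{[0]}(\bar\tau)\rangle+O(N^{-1/2})$. By $\mathcal H_{t-1}$ and (6), the last average is $\mathbb Eh(\Omega_t,\bar\theta)+O(N^{-1/2})$. This proves $\mathcal H_t$.

Part (a) follows from $\mathcal H_T$ and the Borel–Cantelli lemma.

### C. Gaussian Moments

The functions $h_t$ in (7) and (9) are admissible. They all have SE mean $\bar F$, because the SE values of $\langle ae\rangle_t$ and $\langle e^2-1\rangle_t$ are zero. Put $E_t=\sqrt N(\langle h_t\rangle-\bar F)$. This variable is $\mathcal F_t$-measurable and $O(1)$.

At an averaging step, Taylor's theorem in $\theta_t$ and $\mathcal H_{t-1}$ give $E_t=E_{t-1}+O(N^{-1/2})$.

At a rotation step, least squares gives the exact identities

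$$
\hat c-c_t=\rho_t\hat Q^{-1}\langle ae\rangle_t,\qquad
\hat\rho^2=\rho_t^2\big(\langle e^2\rangle_t-\langle ae\rangle_t^{\mathsf T}\hat Q^{-1}\langle ae\rangle_t\big)
$$

on $\mathcal G$. Both $\langle ae\rangle_t$ and $\langle e^2-1\rangle_t$ are $O(N^{-1/2})$. Thus

$$
\hat c-c_t=\rho_tQ_t^{-1}\langle ae\rangle_t+O(N^{-1}),\qquad
\hat\rho-\rho_t=\tfrac12\rho_t\langle e^2-1\rangle_t+O(N^{-1}).
$$

Differentiating the Gaussian kernel in (18) gives

$$
\partial_ch_t^{[0]}=\chi\,b\,h_t^{[1]}/\rho,\qquad \partial_\rho h_t^{[0]}=\chi\,(h_t^{[2]}-h_t^{[0]})/\rho .
$$

At $\bar\tau$, the averages of these derivatives are $\beta_tQ_t\nu_t/\rho_t$ and $2\beta_t\lambda_t/\rho_t$, up to $O(N^{-1/2})$. Taylor's theorem now yields

$$
\langle h_t^{[0]}(\hat\tau)\rangle
=\langle h_t^{[0]}(\bar\tau)\rangle+\beta_t\big\langle(\nu_t\cdot a)e+\lambda_t(e^2-1)\big\rangle_t+O(N^{-1})
=\langle h_{t-1}\rangle+O(N^{-1}).
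$$

By (19), $E_t=E_{t-1}+R+O(N^{-1/2})$. By (20) and the binomial theorem,

$$
\mathbb EE_t^m=\mathbb E\big(E_{t-1}+\sqrt{v_t}\,G\big)^m+O(N^{-1/2}),
$$

where $G$ is independent of $E_{t-1}$. Starting from (16), induction proves (12) with the variance (11). The method of moments gives the convergence in distribution. This proves (b).

### D. Expansion to All Orders

Let $\mathcal P_t$ be the class of random variables with the following property. For every $J$, the variable agrees up to $O(N^{-J})$ with a polynomial in $1/N$ and finitely many averages $\langle h(\omega_t)\rangle$, where each $h$ is Borel, polynomially bounded and free of $\theta$. The polynomial and the functions must be determined by the model and $J$, with bounds depending only on $J$ and the constants allowed in the theorem.

Every element of $\mathcal P_t$ is $O(1)$, so $\mathcal P_t$ is an algebra.

*Substitution.* Suppose the components of a parameter $\hat\vartheta=\bar\vartheta+O(N^{-1/2})$ lie in $\mathcal P_t$, where $\bar\vartheta$ is determined by the model. Suppose $h(\omega,\vartheta)$ is $C^\infty$ in $\vartheta$ on a convex set containing both points, with derivatives polynomially bounded in $\omega$. Then

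$$
\langle h(\omega_t,\hat\vartheta)\rangle=\sum_{|j|<2J}\frac{(\hat\vartheta-\bar\vartheta)^j}{j!}\,\langle\partial^jh(\omega_t,\bar\vartheta)\rangle+O(N^{-J}),\tag{21}
$$

so this average lies in $\mathcal P_t$.

Applying (21) successively shows that $\mathcal P_t$ contains each $\theta_r$ with $r\le t$, and then every average of an admissible function. At a rotation step, the same Taylor expansion in the second-moment matrix on $\mathcal G$ shows that the components of $\hat\tau$ lie in $\mathcal P_{t-1}$.

*Conditional expectation.* We claim that $\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ maps $\mathcal P_t$ into $\mathcal P_{t-1}$. At an averaging step the rows and the $\sigma$-field are unchanged, so there is nothing to prove.

At a rotation step, it suffices to treat a product of $m$ averages. Rows with $\chi=0$ contribute averages already in $\mathcal P_{t-1}$ that are $\mathcal F_{t-1}$-measurable. We may therefore assume that all the functions vanish on those rows. Grouping equal indices writes the product as a finite sum of terms

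$$
N^{k-m}\cdot N^{-k}\sum_{n_1,\dots,n_k\text{ distinct}}\ \prod_{i=1}^kh^{(i)}(\omega_{t,n_i}),\qquad k\le m.\tag{22}
$$

Insert (17) and apply Lemma 1 on $\mathcal G$. The total remainder is $O(N^{-J})$.

For each monomial of $\Pi_j$, the Gaussian expectation factorizes over $i$. Its $i$th factor is a function $(h^{(i)})^{[p]}$ times a monomial in $\hat Q^{-1/2}b$, evaluated at row $n_i$. This factor is $C^\infty$ in $(\theta,\hat\tau)$, with polynomial bounds. By inclusion–exclusion over coinciding indices, the normalized sum over distinct indices is a polynomial in $1/N$ and averages of products of such factors. These averages lie in $\mathcal P_{t-1}$ by (21). Since $M^{-j}=\beta_t^{-j}N^{-j}$, the claim follows.

At time zero, take the expectation of (22) using the independence of the $w_n$, and apply inclusion–exclusion again. The result is a polynomial in $1/N$ whose coefficients are polynomials in integrals against $\mu$.

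Since $(F_N-\bar F)^m\in\mathcal P_T$, its expectation has an expansion in powers of $1/N$ with coefficients determined by the model. Keep the model fixed and let $N\to\infty$ by repeating the $d_n$. Part (a) then shows that the coefficients with $j<m/2$ vanish. This proves (c). ∎

## Appendix D. Proof of Theorem 2 without the Rank Condition

### A. Recursions without Averaging

**Lemma 3.** *Assume (R). If a Borel set $\mathcal Z$ satisfies $\mathbb P(\Omega_t\in\mathcal Z)=0$, then the probability that some row $\omega_{t,n}$ lies in $\mathcal Z$ is negligible.*

*Proof.* At $t=0$, we have $\sum_n\mathbb P(\omega_{0,n}\in\mathcal Z)=N\,\mathbb P(\Omega_0\in\mathcal Z)=0$. Averaging steps do not change the rows.

At a rotation step, let $\mathcal Z'$ consist of the rows $\omega$ such that either $\chi=0$ and $(\omega,0)\in\mathcal Z$, or $\chi=1$ and $\{y:(\omega,y)\in\mathcal Z\}$ has positive Lebesgue measure. Since $\rho_t>0$, Fubini's theorem gives $\mathbb P(\Omega_{t-1}\in\mathcal Z')=0$. By induction, all rows avoid $\mathcal Z'$ except with negligible probability.

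For a row outside $\mathcal Z'$ with $\chi=1$, apply (17) and Lemma 1 with $k=1$ to the indicator of $\mathcal Z$. All Gaussian integrals in (14) vanish. On $\mathcal G$, the conditional probability that this row enters $\mathcal Z$ is therefore at most $CN^{-J}(1+|\omega_{t-1,n}|)^C$. Sum over $n$ and take expectations. Since $J$ is arbitrary, the lemma follows. ∎

Assume (P′). Form the *reduced recursion* by deleting each step with $\rho_t=0$ and substituting $\chi_t\,c_t\cdot b_t$ for $y_t$ in all later functions. Its functions are Borel and polynomially bounded, and it has the same SE. It satisfies (R) for some $\kappa>0$, because the model is fixed.

At a deleted step, $X_t=c_t\cdot A_t$ almost surely on $\{\chi_t=1\}$. By Lemma 3, outside an event of negligible probability, all these identities hold at every relevant row of the reduced recursion. There, linearity gives $\mathbf U_tf_t=c_t\cdot b_t$, so the two recursions coincide by induction on $t$.

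Their losses thus differ negligibly, and Appendix C proves the theorem under (P′). By polarization, (13) also holds for products of different centered averages.

### B. Smooth Recursions

Assume (S′). We approximate the recursion by an *auxiliary recursion* that uses the same data and matrices but has no averaging steps. Denote its rows by $\omega'$.

Let $\Delta$ denote a finite vector of centered averages $\langle h(\omega')\rangle-\mathbb Eh(\Omega')$. A *jet* is a finite sum $\sum_j\Delta^jh_j(\omega')$ over multi-indices $j$. All the functions here are Borel, polynomially bounded and independent of $N$. The *leading term* of the jet is the term with $j=0$. The jet is *scalar* if all $h_j$ are constant. By the case (P′), $\Delta=O(N^{-1/2})$ and $\langle|\omega'|^p\rangle=O(1)$ for all $p$. Hence $\max_n|\omega'_n|=O(N^\epsilon)$ for every $\epsilon>0$.

We claim that for every $t$ and $J$ there is an auxiliary recursion with the following property. For $r\le t$, each $\mathbf y_r$ equals a jet up to $O(N^{-J})$ in maximum norm, and each $\theta_r$ equals a scalar jet up to $O(N^{-J})$.

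The steps before the first averaging step are copied exactly. For a later step $t$, use the claim at $t-1$ with $J+2$ in place of $J$, and substitute the jets into $f_t$. By the mean value theorem, the error is $O(N^{-J-1})$, uniformly over the rows. Each jet differs from its leading term by $O(N^{-1/4})$, again uniformly. A Taylor expansion of sufficiently high order about the leading terms therefore gives

$$
f_t(\omega_{t-1},\theta)=\sum_j\Delta^jh_j(\omega')+O(N^{-J-1}).
$$

At an averaging step, append the centered averages of the $h_j$ to $\Delta$. The average of this jet is then a scalar jet.

At a rotation step, append to the auxiliary recursion one rotation $\mathbf y'_j=\mathbf U_th_j(\omega')$ for each $j$. A rotation increases the maximum norm by at most a factor $\sqrt N$, so $\mathbf y_t=\sum_j\Delta^j\mathbf y'_j+O(N^{-J})$. This proves the claim.

The same argument writes $F_N$ as a scalar jet up to $O(N^{-J})$. To identify its leading term, note that the leading terms follow the original recursion with each $\theta_t$ frozen at a constant. Each constant is the limit of the corresponding average. Apply (P′) to this frozen recursion, one step at a time. It shows that the constants are the $\bar\theta_t$ and that the leading term of $F_N$ is $\bar F$.

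Thus $F_N-\bar F$ is a polynomial in $\Delta$ without constant term, up to $O(N^{-J})$. The expansions for products of centered averages give (c). Their coefficients do not depend on the auxiliary recursion, by uniqueness of asymptotic expansions.

Collecting the linear terms gives a function $h$ such that

$$
F_N-\bar F=\langle h(\omega')\rangle-\mathbb Eh(\Omega')+O(N^{-1}).
$$

Parts (a) and (b) follow from the case (P′). The variance is (11), computed for $h$ and the reduced auxiliary recursion. ∎

## Appendix E. Proofs of the Main Results

### A. Proof of Theorem 1

Generating the signals by (2) takes one rotation for each $\mathbf V_\ell$. These rotations precede all averaging steps. Each update (3) then takes one averaging step if $\alpha$ is computed, followed by a rotation with input $\mathbf r_{\rm out}$ unless that message is set to zero. An average over $N_\ell$ entries is a row average weighted by $(N/N_\ell)1\{n\le N_\ell\}$, and this weight is determined by $\mu$ and $d_n$. So ML-VAMP has the form (5).

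Because of clipping, every $\alpha$, $(1-\alpha)^{-1}$ and $\gamma$ is a bounded $C^\infty$ function of $\theta$ with bounded derivatives. The precisions remain in a compact subset of $(0,\infty)$. The messages supplied to $g$ and $g'$ are initial data, zero, or rotation outputs, so they do not depend on $\theta$ as functions of the row. Hence $\theta$ enters $g,g'$ only through the precisions, and all $f_t$ and $h_T$ are admissible.

Finally, (P) implies (P′), and (S) implies (S′). Theorem 2 applies in each case. ∎

### B. Proof of Corollary 1

We verify (S). In a linear layer, the estimator solves a quadratic problem in at most two variables per row. Its Hessian is bounded below by the smaller precision. The estimator is therefore affine in the messages, with coefficients that are rational in the precisions and the singular value and have denominators bounded away from zero. So it is smooth.

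In every other layer, the estimator is a mean under a law proportional to

$$
\exp\Big(-\tfrac12\sum_i\gamma_i(x_i-r_i)^2\Big)\,\pi(dx).
$$

At the input, $\pi$ is the prior. At a hidden nonlinear layer, $\pi(dx)=dx_1\,p(dx_2\mid x_1)$. At the output, $\pi(dx)=p(z_L\mid x)\,dx$.

In all three cases, $\int e^{-a|x|^2}\pi(dx)\le C_a$ for every $a>0$. Moreover, some fixed ball has $\pi$-mass at least $ce^{-Cz_L^2}$, where we set $z_L=0$ in the first two cases.

Put $R=1+|r|+|z_L|$. The normalizing constant is at least $ce^{-CR^2}$. For $K\ge2$ and $|x|\ge KR$, the Gaussian factor is at most $e^{-c'K^2R^2}e^{-c'|x|^2}$. Taking $K$ large shows that the $p$th absolute posterior moment is at most $C_pR^p$.

Every derivative of the posterior mean in $(r,\gamma)$ is a polynomial in $r$, $\gamma$ and the posterior moments. Thus $g$ and $g'=\partial g/\partial r$ are smooth. The squared error is also smooth, so (S) holds. ∎
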